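# Optimal testing of the diagonal ARH(1) model with unknown eigenvectors

Claude

*Autonomous unpublished manuscript*

## Summary

Componentwise prediction of an autoregressive Hilbertian process of order one rests on the hypothesis that a single orthonormal basis diagonalizes the autocovariance and autocorrelation operators. We determine how accurately this hypothesis can be checked from $n$ consecutive curves when the basis is unknown.

The process is assumed Gaussian, with lag-one canonical correlations bounded away from one. Its covariance eigenvalues decay polynomially and form clusters of size $O(j^\gamma)$ near index $j$, where $0\le\gamma\le1$. Its standardized cross-covariance operator has Hilbert–Schmidt tails $O(j^{-s})$. For $s>5/6$, and for $s>1/2$ when $\gamma=0$, the minimax separation rate is
$$n^{-s/(2s+\nu)},\qquad \nu=\max\{1,\ 3(1+\gamma)/4\}.$$
Separation is measured in total variation between the laws of two consecutive curves. The upper and lower bounds match without logarithmic factors, and repeated eigenvalues are allowed. In this range, testing has the same rate as with a known covariance operator if and only if $\gamma\le1/3$.

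## 1. Introduction

The autoregressive Hilbertian model of order one, ARH(1), is the basic model for functional time series; see [Bosq, 2000]. Convergence rates and limit laws were obtained by [Guillas, 2001; Mas, 2007; Caponera and Panaretos, 2022], among others. Minimax prediction rates are given in [Mas and Roche, 2026].

A common simplification is to forecast each principal component score separately, as in [Hyndman and Ullah, 2007]. Its limitations are discussed by [Aue et al., 2015]. In the ARH(1) framework, [Álvarez-Liébana et al., 2017] proved consistency of such a predictor when the autocorrelation operator is diagonal in a known eigenbasis of the autocovariance operator. Their simulations show how much depends on this hypothesis. When it holds, their predictor can be far more accurate than its competitors, even with empirical eigenvectors. In their pseudo-diagonal example, its error is up to about ten times larger. One therefore wants to know which departures from the diagonal model the data can reveal.

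The hypothesis says that the lag-one covariance operator is self-adjoint and commutes with the lag-zero one. Related hypotheses for independent multivariate samples go back to [Flury, 1984], and a high-dimensional test was proposed by [Tsukuda and Matsuura, 2020]. A Wald test based on the commutator, for matrices of fixed size with distinct eigenvalues, is due to [Xu et al., 2021]. Specification tests for functional time series are studied in [Cui et al., 2026]. Minimax theory is well developed for simple and linear hypotheses [Ingster and Suslina, 2003; Cai and Ma, 2013]. The set of commuting pairs is nonlinear and has singular points, where even fixed-dimensional tests behave irregularly [Drton and Xiao, 2016].

In this paper we find the minimax separation rate for the diagonal model, over the Gaussian classes defined by Assumptions A1–A2 and in the smoothness range of Assumption A3. The following count explains the answer. Suppose that $k$ components are retained, in clusters of size $m=k^\gamma$.

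- Between clusters the hypothesis is nearly linear. There are about $k^2$ constraints, so the smallest detectable squared distance is $k/n$.
- Within clusters the hypothesis is quadratic. There are about $km$ entries, and a signal-to-noise ratio $\epsilon$ per entry may stay hidden until $km\epsilon^4$ is of order one. The corresponding squared distance is $(km)^{3/4}/n$.

The second effect dominates when $\gamma>1/3$.

The upper bound requires an estimate of the distance to commuting matrices in terms of the commutator. In the normalized Hilbert–Schmidt norm, the exponents $1/6$, $1/4$ and $1/3$ were obtained by [Glebsky, 2010], [Filonov and Kachkovskiy, 2010] and [Bansil and Kachkovskiy, 2026]. The last is optimal under additional constraints that are not imposed here. We need the exponent $1/2$, which [Kachkovskiy and Safarov, 2016] established for the operator norm. A proof of the Hilbert–Schmidt version is therefore included.

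Section 2 contains the assumptions and auxiliary lemmas. Section 3 states the main theorem and constructs the test. The lower bound is proved in Section 4. Examples are given in Section 5 and final comments in Section 6.

## 2. Preliminaries

Let $H$ be a real, separable, infinite-dimensional Hilbert space. We write $\|\cdot\|_\infty$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Hilbert–Schmidt and trace norms. Spaces of matrices carry the Hilbert–Schmidt inner product. We observe $X_0,\dots,X_{n-1}$ from a centred stationary Gaussian process
$$X_t=\rho(X_{t-1})+\varepsilon_t,$$
where $\rho$ is bounded and $\varepsilon_t$ is independent of the past. Let $C=\sum_jC_j\,\phi_j\otimes\phi_j$ be its covariance operator, with $C_1\ge C_2\ge\dots>0$ and $(\phi_j)$ an orthonormal basis. Let $D=\rho C$, and let $\Pi_l$ be the projector onto $\phi_1,\dots,\phi_l$.

The standardized scores are $\eta_{t,j}=\langle X_t,\phi_j\rangle/\sqrt{C_j}$. Their lag-one covariances define a contraction $R$ with $D=C^{1/2}RC^{1/2}$. Since $\rho C^{1/2}=C^{1/2}R$, their covariance at lag $\ell\ge0$ is $R^\ell$.

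Fix $\alpha>1$, $\gamma\in[0,1]$, $s>0$, $L\ge3$, $M>0$ and $\kappa\in(0,1)$.

**Assumption A1.** The numbers $\mu_j=C_j^{-1/\alpha}$ satisfy $j/L\le\mu_j\le Lj$. For every $x\ge1$, at most $Lx^\gamma$ of them lie in $[x,x+x^\gamma]$.

**Assumption A2.** $\|R\|_\infty\le\kappa$ and, for some choice of the eigenbasis,
$$\|R-\Pi_lR\Pi_l\|_2\le M(l+1)^{-s},\qquad l\ge0.$$

Let $\mathcal P$ be the class of processes satisfying A1–A2. The *diagonal model* $\mathcal P_0\subset\mathcal P$ consists of those for which $D=D^*$ and $[C,D]=CD-DC=0$. Equivalently, $\rho$ is diagonal in some eigenbasis of $C$. In that case $R=\rho$.

We write $\lesssim$ and $\asymp$ for relations up to constants depending on the fixed parameters. The symbol $\preceq$ also allows a power of $\log n$. All stochastic orders are uniform over $\mathcal P$. By a covering argument, A1 implies
$$\#\{j:|\mu_j-x|\le u\}\lesssim u,\qquad u\ge\max(1,x^\gamma).\tag{1}$$

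The distance to the diagonal model is defined by
$$d(X)=\inf\big(\|E\|_2^2+\|F\|_2^2\big)^{1/2}.$$
The infimum runs over all $E,F$ for which
$$C'=C^{1/2}(I+E)C^{1/2},\qquad D'=C^{1/2}(R+F)C^{1/2}\tag{2}$$
are self-adjoint and commute. Thus $d(X)=0$ exactly on $\mathcal P_0$.

By [Devroye et al., 2018, Theorem 1.1], with absolute constants,
$$\mathrm{TV}\big(N(0,\Gamma),N(0,\Gamma')\big)\asymp\min\big\{1,\|\Gamma^{-1/2}\Gamma'\Gamma^{-1/2}-I\|_2\big\}.\tag{3}$$
The constants do not depend on the dimension, so we may apply (3) to Gaussian sequences by passing to the limit.

*Remark 1.* If $\|E\|_2+\|F\|_2<1-\kappa$, the pair (2) comes from a diagonal Gaussian ARH(1) process. Indeed, $-cC'\le D'\le cC'$ for some $c<1$. Moreover, the covariance of $(\eta_0,\eta_1)$ has spectrum in $[1-\kappa,1+\kappa]$. Hence, by (3), $\min\{1,d(X)\}$ is of the same order as the total variation distance from the law of $(X_0,X_1)$ to the corresponding laws of all diagonal Gaussian ARH(1) processes.

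Put $n_0=\lfloor n/12\rfloor$. For $i=0,\dots,5$, *segment* $i$ consists of the times $2in_0,\dots,2in_0+n_0$. By the Markov property and (3), the joint law of the segments is within $O(\|R^{n_0}\|_2)=O(\kappa^{n_0})$ of the product of their laws. We therefore treat them as independent. Sums over a segment run over its first $n_0$ times.

**Lemma 1.** *Assume A2. Fix a segment and $\ell\in\{0,1\}$. Let $\Xi$ be the matrix obtained by centring the entries $n_0^{-1}\sum_t\eta_{t+\ell,i}\eta_{t,j}$. For deterministic operators $S,T,V$, the following hold.*

(a) *If $T$ has finite rank, then $\operatorname{Var}\langle T,\Xi\rangle\lesssim\|T\|_2^2/n$.*

(b) *$\mathbb E\|S\Xi T\|_2^2\lesssim\|S\|_2^2\|T\|_2^2/n$. With probability at least $1-n^{-10}$, also $\|S\Xi T\|_2\preceq\|S\|_2\|T\|_2/\sqrt n$.*

(c) *If $V:\mathbb R^q\to H$ is a contraction and $u>0$, then, with probability at least $1-2e^{-u}$,*
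$$\|V^*\Xi V\|_\infty\lesssim\sqrt{(q+u)/n}+(q+u)/n.$$

*Proof.* The covariance of the whole array $(\eta_{t,j})$ has norm at most $(1+\kappa)/(1-\kappa)$. So $\langle T,\Xi\rangle$ is a centred quadratic form in independent standard normal variables. Its matrix has Hilbert–Schmidt norm $\lesssim\|T\|_2/\sqrt n$ and operator norm $\lesssim\|T\|_\infty/n$. This gives (a).

For unit vectors $v,w$, Bernstein's inequality gives $|\langle v,\Xi w\rangle|\lesssim\sqrt{u/n}+u/n$ with probability at least $1-2e^{-u}$. A $1/4$-net of the sphere yields (c). The same bound shows that the $L^{2u}$ norm of $\langle v,\Xi w\rangle$ is $\lesssim u/\sqrt n$ for $u\ge1$. Expand $\|S\Xi T\|_2^2$ in the singular vectors of $S$ and $T$, and apply Minkowski's inequality. Taking $u=1$, and then $u\asymp\log n$, gives (b). ∎

For real symmetric matrices $A,B$, let $\delta(A,B)$ be the Euclidean distance from $(A,B)$ to the set of commuting real symmetric pairs. The next proof averages a second variation over a family of directions, a device familiar from geometric analysis [Lawson and Simons, 1973].

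**Lemma 2.** *There is an absolute constant $K$ such that all real symmetric $q\times q$ matrices satisfy*
$$\delta(A,B)^2\le K\sqrt q\,\|[A,B]\|_2.$$

*Proof.* Let $g=\|[A,B]\|_2>0$ and $t=\sqrt{32q}/g$. Let $(S,T)$ minimize
$$\|S-A\|_2^2+\|T-B\|_2^2+t\|[S,T]\|_2^2$$
over real symmetric pairs. The matrix $G=i[S,T]$ is Hermitian and $G^\top=-G$, so its spectrum is symmetric about zero. Put $\mathcal E=\|[S,G]\|_2^2+\|[T,G]\|_2^2$. The first-order conditions are $A-S=it[T,G]$ and $B-T=it[G,S]$. Comparison with the value at $(A,B)$ gives
$$\|S-A\|_2^2+\|T-B\|_2^2=t^2\mathcal E\le t\,(g^2-\|G\|_2^2).\tag{4}$$

The second-order condition states that, for real symmetric $U,V$,
$$\|U\|_2^2+\|V\|_2^2+t\|[U,T]+[S,V]\|_2^2+2t\operatorname{tr}(iG[U,V])\ge0.$$
Take $U+iV=v=e^{i\vartheta}zz^\top$, with $z\in\mathbb C^q$ a unit vector. The first two terms add up to one. Since $-2i[U,V]=[v,v^*]=zz^*-\bar zz^\top$, the last term equals $-2t\,z^*Gz$.

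For real $a,b$, put $W=(S-a)+i(T-b)$ and $w=W^*z$. Then
$$-2i\big([U,T]+[S,V]\big)=[v,W^*]+[v,W^*]^*,\qquad [v,W^*]=e^{i\vartheta}(zw^\top-wz^\top).$$
The average of $\|[U,T]+[S,V]\|_2^2$ over $\vartheta$ is therefore at most
$$\|w\|^2=\|(S-a)z\|^2+\|(T-b)z\|^2-z^*Gz.$$
By homogeneity, for all $z\in\mathbb C^q$ and all real $a,b$,
$$3z^*Gz\le\|(S-a)z\|^2+\|(T-b)z\|^2+\|z\|^2/t.\tag{5}$$

Fix $\lambda\ge4/t$. Let $f$ equal one on $[1,2]$, vanish outside $(1/2,5/2)$, and be linear on the two remaining intervals. Put $P=f(G/\lambda)$. In an eigenbasis of $G$ one sees that
$$\|[Y,P]\|_2\le(2/\lambda)\|[Y,G]\|_2\quad\text{for every matrix }Y.$$

Let $(e_j)$ be an orthonormal basis with $Te_j=b_je_j$, and let $\varphi$ be the square root of the $N(0,\lambda/2)$ density. Apply (5) to $z=P\varphi(S-a)e_j$ with $b=b_j$. Sum over $j$ and integrate over $a$, noting that $\sum_j\int zz^*\,da=P^2$.

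Computing in an eigenbasis of $S$, the first term on the right of (5) becomes
$$\int\|(S-a)P\varphi(S-a)\|_2^2\,da=\tfrac\lambda2\|P\|_2^2+\|[S,P]\|_2^2.$$
By Plancherel's theorem, the second becomes
$$\int\|[T,P\varphi(S-a)]\|_2^2\,da=\mathbb E\|[T,Pe^{i\xi S}]\|_2^2,\qquad\xi\sim N\big(0,1/(2\lambda)\big).$$
We have $[T,e^{i\xi S}]=-\int_0^\xi e^{iuS}Ge^{i(\xi-u)S}du$ and $\|Pe^{iuS}G\|_2\le\|PG\|_2+|u|\,\|[S,G]\|_2$. Hence
$$\|[T,Pe^{i\xi S}]\|_2^2\le2\xi^2\|PG\|_2^2+4\|[T,P]\|_2^2+\xi^4\|[S,G]\|_2^2.$$
Collecting terms,
$$\operatorname{tr}\big\{P^2(3G-G^2/\lambda-\lambda/2-1/t)\big\}\le16\,\mathcal E/\lambda^2.$$

Since $3u-u^2\ge5/4$ on $[1/2,5/2]$, the left side is at least $(\lambda/2)\|P\|_2^2$. Thus $G$ has at most $32\mathcal E/\lambda^3$ eigenvalues in $[\lambda,2\lambda]$. Sum their squares over $\lambda=2^j\cdot4/t$, $j\ge0$, and use the symmetry of the spectrum. With (4),
$$\|G\|_2^2\le128\,t\mathcal E+16q/t^2\le128(g^2-\|G\|_2^2)+g^2/2.$$
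So $\|G\|_2^2\le(257/258)g^2$, while the squared distance from $(A,B)$ to $(S,T)$ is at most $\sqrt{32q}\,g$. On iterating, the step lengths are bounded by a geometric sequence and the limit pair commutes. ∎

For $h>0$, define an operator on $q\times q$ matrices and a quadratic form by
$$\mathcal L_{A,B}\Theta=[A,[A,\Theta]]+[B,[B,\Theta]]+h^2\Theta,\qquad Q(A,B)=\big\langle[A,B],\mathcal L_{A,B}^{-1}[A,B]\big\rangle.$$
Note that
$$\langle\Theta,\mathcal L_{A,B}\Theta\rangle=\|[A,\Theta]\|_2^2+\|[B,\Theta]\|_2^2+h^2\|\Theta\|_2^2.\tag{6}$$

**Lemma 3.** *With $\delta=\delta(A,B)$ and $Q=Q(A,B)$,*
$$\sqrt Q\le2\delta+\delta^2/h,\qquad\delta^2\lesssim\sqrt q\,\big(h\sqrt Q+Q\big).$$

*Proof.* If $A-U$ and $B-V$ commute, then $[A,B]=[A,V]+[U,B]-[U,V]$. By (6), the maps $V\mapsto\mathcal L_{A,B}^{-1/2}[A,V]$ and $U\mapsto\mathcal L_{A,B}^{-1/2}[U,B]$ are contractions, and $\mathcal L_{A,B}\ge h^2$. The first inequality follows.

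For the second, let $\Theta=\mathcal L_{A,B}^{-1}[A,B]$, which is antisymmetric. For this $\Theta$, expression (6) equals $Q$. The symmetric pair $A_1=A+[B,\Theta]$, $B_1=B-[A,\Theta]$ is thus within $\sqrt Q$ of $(A,B)$. Its commutator
$$[A_1,B_1]=h^2\Theta-\big[[B,\Theta],[A,\Theta]\big]$$
has Hilbert–Schmidt norm at most $h\sqrt Q+Q$. Apply Lemma 2. ∎

## 3. Testing results

The minimax testing risk at separation $r$ is
$$\mathcal R_n(r)=\inf_\psi\Big\{\sup_{X\in\mathcal P_0}\mathbb P(\psi=1)+\sup_{X\in\mathcal P,\ d(X)\ge r}\mathbb P(\psi=0)\Big\},$$
where $\psi$ runs over all tests based on $X_0,\dots,X_{n-1}$.

**Assumption A3.** One of the following holds:

- $\gamma=0$ and $s>1/2$;
- $0<\gamma<1/3$ and $s>5/6$;
- $1/3\le\gamma\le1$ and $s>(7-\gamma)/8$.

In particular, A3 holds for every $\gamma$ when $s>5/6$.

**Theorem 1.** *Let $\mathcal P$ be the Gaussian class defined by A1–A2, and assume A3. Put*
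$$r_n=n^{-s/(2s+\nu)},\qquad\nu=\max\{1,\ 3(1+\gamma)/4\}.$$
*Then*
$$\lim_{K\to\infty}\limsup_{n\to\infty}\mathcal R_n(Kr_n)=0,\qquad\lim_{c\to0}\liminf_{n\to\infty}\mathcal R_n(cr_n)=1.$$

The first limit is proved in this section and the second in Section 4. For $0<\gamma<1/3$, the class $\mathcal P$ is contained in a class with $\gamma=1/3$ and a larger $L$, and the rate is the same. We may therefore assume in this section that $\gamma=0$ or $\gamma\ge1/3$. Put
$$k=\lceil n^{1/(2s+\nu)}\rceil,\qquad m=k^\gamma,\qquad h^2=m/n.$$
Then $r_n^2\asymp k^{-2s}\asymp k^\nu/n$. By A3, for some $c>0$,
$$k^2m\lesssim n^{1-c},\qquad\text{and}\qquad k^3/m\le k^{5/2}m^{1/2}\lesssim n^{1-c}\ \text{ if }\gamma\ge1/3.\tag{7}$$

### 3.1. Empirical blocks of principal components

Let $(\hat C_j,\hat\phi_j)$ be the eigenpairs of the empirical covariance operator $\hat C$ of segment 0, and put $\hat\mu_j=\hat C_j^{-1/\alpha}$. We cut the empirical spectrum where it is sparse.

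Let $x_1=1$ and $x_{b+1}=x_b+2x_b^\gamma$, stopping at the first $x_b\ge k$. Put $I_b=[x_b,x_b+x_b^\gamma]$ and $k'=\lceil12Lk\rceil$. Choose $y_b\in I_b\cap n^{-1}\mathbb Z$ to minimize
$$\sum_{j\le k'}|y-\hat\mu_j|^{-1},\tag{8}$$
and set $y_0=0$. The blocks are $J_b=\{j:y_{b-1}<\hat\mu_j<y_b\}$, and $p=\sum_b|J_b|$. Let $\hat U_b:\mathbb R^{J_b}\to H$ have columns $\hat\phi_j$, $j\in J_b$.

The other segments are reduced to the scores $Y_t=(x_b^{\alpha/2}\hat U_b^*X_t)_b\in\mathbb R^p$. Given segment 0, their lag-zero and lag-one covariance matrices are
$$\Sigma=V^*V,\qquad\Lambda=V^*RV,\qquad\text{where }V=(V_b)_b,\quad V_b=x_b^{\alpha/2}C^{1/2}\hat U_b.$$

The next lemma compares these matrices with their analogues for exact spectral subspaces. Its proof uses relative perturbation arguments in the style of [Jirak and Wahl, 2020; Reiß and Wahl, 2020].

**Lemma 4.** *Under A1–A3, the following hold with probability tending to one, uniformly over $\mathcal P$. First,*
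$$J_b=\{j:y_{b-1}<\mu_j<y_b\},\qquad|J_b|\lesssim m,\qquad p\asymp k,\qquad\|V\|_\infty\lesssim1.$$
*Second, let $P_b$ be the projector onto $\{\phi_j:j\in J_b\}$. There are isometries $O_b$ from $\mathbb R^{J_b}$ onto $P_bH$ such that, with*
$$V^\circ=(x_b^{\alpha/2}C^{1/2}O_b)_b,\qquad\Sigma^\circ=V^{\circ*}V^\circ,\qquad\Lambda^\circ=V^{\circ*}RV^\circ,$$
*all singular values of $V^\circ$ are $\asymp1$, and*
$$\|\Sigma_{bb}-\Sigma^\circ_{bb}\|_2\preceq x_b^{1+\gamma}/n,\qquad\|\Lambda-\Lambda^\circ\|_2=O_P\big(\sqrt{k/n}\big).\tag{9}$$
*Third, if $X\in\mathcal P_0$, then*
$$\sum_b\|\Lambda_{bb}-\Lambda^\circ_{bb}\|_2^2\preceq k^3/n^2.\tag{10}$$

*Proof.* Write $\hat C=C+C^{1/2}\Xi C^{1/2}$ and $\omega(y)=C|C-y^{-\alpha}|^{-1}$. The $l$th eigenvalue of $\omega(y)$ is at most $y/|y-\mu_l|$. It is $\lesssim(y/\mu_l)^\alpha$ when $\mu_l>2y$, and the sum of these latter eigenvalues is $\lesssim y$.

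*Step 1: eigenvalues.* Let $\zeta=(\log n)^{-2}$, $j\le k'$ and $y=\mu_j+\zeta$. Restrict $\omega=\omega(y)$ to the indices $l\le j$. By (1), it splits into a part of rank $\lesssim m$ and norm $\preceq k$, and a part of trace $\preceq k$. Apply Lemma 1(c) to the block of $\Xi$ corresponding to the first part, and Lemma 1(b) to the other three blocks. This gives
$$\|\omega^{1/2}\Xi\omega^{1/2}\|_\infty\preceq k\sqrt{m/n},$$
and the norm is less than one by (7). So the quadratic form of $\hat C-y^{-\alpha}$ is positive on $\Pi_jH$, and $\hat\mu_j<y$. The same argument, with $y=\mu_j-\zeta$ and the indices $l\ge j$, gives the opposite bound. A union bound yields $\max_{j\le k'}|\hat\mu_j-\mu_j|\le\zeta$.

*Step 2: cuts.* Delete the grid points of $I_b$ that lie within a small constant distance of some $\hat\mu_j$. By (1) and Step 1, at least half remain. Average (8) over the remaining points. There are $\lesssim x_b^\gamma$ values $\hat\mu_j$ within $3x_b^\gamma$ of $x_b$, and each contributes $\lesssim x_b^{-\gamma}\log n$. The others contribute $\lesssim\log n$ in total, by (1) on dyadic shells.

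Thus (8) is $\lesssim\log n$ at $y_b$, and $|y_b-\hat\mu_j|\gtrsim1/\log n$. By Step 1, $\mu_j$ and $\hat\mu_j$ lie on the same side of each cut, and
$$\operatorname{tr}\omega(y_b)\preceq x_b.$$
This identifies $J_b$, and gives $|J_b|\lesssim x_b^\gamma$ and $p\asymp k$. With $w_b=x_b^{\gamma-1}$, it also gives
$$x_b^\alpha C_j\asymp1,\qquad|x_b^\alpha C_j-1|\lesssim w_b,\qquad j\in J_b.\tag{11}$$
There are $O(n^4)$ pairs of grid points. By a union bound, we may apply Lemma 1(b) to operators depending on $(y_{b-1},y_b)$.

Let $\Psi=C(C+k^{-\alpha})^{-1}$, so that $\operatorname{tr}\Psi\lesssim k$. Lemma 1(b) gives $\|\Psi^{1/2}\Xi\Psi^{1/2}\|_\infty\le1/2$. Hence $C+k^{-\alpha}\le2(\hat C+k^{-\alpha})$, and so
$$V=\Psi^{1/2}W\quad\text{with}\quad\|W\|_\infty\lesssim1.\tag{12}$$

*Step 3: leakage out of a block.* Fix a cut $y=y_b$. Put $T=C-y^{-\alpha}$, $\Gamma=\omega(y)^{1/2}\Xi\,\omega(y)^{1/2}$ and $M_u=|T|^{1/2}(T-iu)^{-1}$. Then $\|\Gamma\|_2\preceq x_b/\sqrt n$, and
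$$(T-iu)^{-1}-(\hat C-y^{-\alpha}-iu)^{-1}=M_u\Gamma\big(I+|T|(T-iu)^{-1}\Gamma\big)^{-1}M_u.$$
The spectrum of $|T|$ lies between a fixed negative power of $n$ and a constant. Therefore $\int_{\mathbb R}\|M_u\|_\infty^2\,du\lesssim\log n$. The integral of the left side is $2\pi$ times the difference of the spectral projectors of $C$ and $\hat C$ on $(y^{-\alpha},\infty)$. Applying this at both ends of a block gives
$$\|(I-P_b)\hat U_b\|_2^2\preceq x_b^2/n.\tag{13}$$

Put $V_b^\perp=(I-P_b)V_b$ and $\omega_b=\omega(y_{b-1})+\omega(y_b)$, with $\omega(0)=0$. Each column $v_j$ of $V$ satisfies
$$(\hat C_j-C)v_j=C\Xi v_j.\tag{14}$$
If $j\in J_b$ and $l\notin J_b$, a cut separates $\hat C_j$ from $C_l$. Consequently
$$\|\omega_b^{-1/2}V_b^\perp\|_2\le\|\omega_b^{1/2}\Xi V_b\|_2\le\|\omega_b^{1/2}\Xi P_b\|_2\|V_b\|_\infty+\|\omega_b^{1/2}\Xi\omega_b^{1/2}\|_2\,\|\omega_b^{-1/2}V_b^\perp\|_2.$$
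The left side is finite because $\omega_b^{-1}C$ is bounded. By Lemma 1(b), the last term can be absorbed, and
$$\|\omega_b^{-1/2}V_b^\perp\|_2^2\preceq x_b^{1+\gamma}/n.\tag{15}$$

On the rows with $\mu_l\le x_b/8$ we have $\omega_b\lesssim1$. On the other rows, $x_b^\alpha C_l\lesssim1$. So (13) and (15) give $\|V_b^\perp\|_2^2\preceq x_b^2/n$. With the diagonal operator $\Omega_b=\min(1,w_b\omega_b)$, we obtain
$$\|\Omega_b^{-1/2}V_b^\perp\|_2^2\preceq x_b^2/n,\qquad\Big\|\sum_b\Omega_b\Big\|_\infty\lesssim\log n.\tag{16}$$
The second bound holds because the $l$th eigenvalue of $\Omega_b$ is $\lesssim\int_{I_b}(1+|u-\mu_l|)^{-1}du$, and the $I_b$ are disjoint subsets of $[1,6k]$.

*Step 4: the matrix $\Sigma$.* Define $O_b$ by the polar decomposition
$$P_b\hat U_b=O_b\big(I-\hat U_b^*(I-P_b)\hat U_b\big)^{1/2}.$$
By (13),
$$\|P_b\hat U_b-O_b\|_2\preceq x_b^2/n.\tag{17}$$
The assertion on the singular values of $V^\circ$ follows from (11).

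With $T_b=x_b^\alpha C-I$, we have $\Sigma_{bb}-\Sigma_{bb}^\circ=\hat U_b^*T_b\hat U_b-O_b^*T_bO_b$. By (11) and (17), the contribution of $P_bT_b$ is $\preceq w_bx_b^2/n$. Comparison with the nearer cut gives
$$|T_b|\le2x_b^\alpha C\omega_b^{-1}+O(w_b)I.$$
So, by (13) and (15), the contribution of $(I-P_b)T_b$ has trace norm $\preceq x_b^{1+\gamma}/n$. This proves the first part of (9).

*Step 5: the matrix $\Lambda$.* For $N=1,2,4,\dots$, let $\Delta_N=\Pi_{2N-1}-\Pi_{N-1}$. By A2, $\|R\Delta_N\|_2\le MN^{-s}$. From (16),
$$\sum_{b:\,x_b\le12LN}\|R\Delta_NV_b^\perp\|_2^2\preceq N^{-2s}\min(N,k)^2/n.$$
If $x_b>12LN$, $j\in J_b$ and $l<2N$, then $C_l/|\hat C_j-C_l|\le2$. Thus (12) and (14) give
$$\sum_{b:\,x_b>12LN}\|R\Delta_NV_b^\perp\|_2^2\lesssim N^{-2s}\|\Delta_N\Xi\Psi^{1/2}\|_2^2.$$
The right side has expectation $\lesssim N^{1-2s}k/n$. Take square roots and sum over $N$. Since $s>1/2$, the first family contributes $o(\sqrt{k/n})$ and the second $O_P(\sqrt{k/n})$. Therefore
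$$\sum_b\|RV_b^\perp\|_2^2=O_P(k/n).\tag{18}$$
By (11), (17) and A2,
$$\sum_b\|R(P_bV_b-V_b^\circ)\|_2^2\preceq n^{-2}\sum_{l\le p}l^4\|R\phi_l\|^2\lesssim k^3/n^2.\tag{19}$$
Both bounds also hold for $R^*$. Together with (7), they give the second part of (9).

Under $\mathcal P_0$, the operator $R$ commutes with $P_b$, so
$$\Lambda_{bb}=(P_bV_b)^*R\,(P_bV_b)+V_b^{\perp*}RV_b^\perp.$$
Now (10) follows from (18), (19) and $\max_b\|V_b^\perp\|_2^2\preceq k^2/n$. ∎

### 3.2. The test and its error probabilities

Let $\mathbb B$ be the space of $p\times p$ matrices that are block diagonal for $(J_b)$. On the event of Lemma 4, $\dim\mathbb B\lesssim km$. Let $A$ and $B$ be the orthogonal projections of $\Sigma$ and $\Lambda$ onto the symmetric elements of $\mathbb B$, and put $Z=\Lambda-B$. The same operations, applied to the empirical covariances of $Y_t$ in segment $i\ge1$, give conditionally unbiased estimators $\hat A_i,\hat B_i,\hat Z_i$.

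The first statistic detects asymmetry and dependence between blocks:
$$S_1=\langle\hat Z_1,\hat Z_2\rangle.$$
The second detects failure to commute within blocks. For $\gamma\ge1/3$ it is
$$S_2=\big\langle[\hat A_1,\hat B_2],\ \mathcal L_{\hat A_5,\hat B_5}^{-1}[\hat A_3,\hat B_4]\big\rangle,\qquad\text{with }\ \tau^2=\sqrt{km}/n.$$
This is a split-sample, regularized form of the commutator Wald statistic of [Xu et al., 2021]. For $\gamma=0$ the blocks have bounded size, and we use instead
$$S_2=\sum_b\delta\big((\hat A_1)_{bb},(\hat B_1)_{bb}\big)^2,\qquad\text{with }\ \tau^2=k/n.$$
The test $\psi_K$ rejects when $S_1>Kr_n^2$ or $S_2>K\tau^2$.

**Proposition 1.** *Assume A1–A3, with $\gamma=0$ or $\gamma\ge1/3$. For every $e>0$ there are $K,K'$ such that, for large $n$,*
$$\sup_{X\in\mathcal P_0}\mathbb P(\psi_K=1)\le e,\qquad\sup_{X\in\mathcal P,\ d(X)\ge K'r_n}\mathbb P(\psi_K=0)\le e.$$

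*Proof.* We condition on segment 0, on the event of Lemma 4. Put
$$\delta_b=\delta(A_{bb},B_{bb}),\qquad Q_b=Q(A_{bb},B_{bb}),\qquad Q=\sum_bQ_b=Q(A,B).$$

Suppose that $\Gamma_1,\Gamma_2$ are independent vectors of dimension $N$, with common mean $g$ and covariances $\lesssim I/n$. Chebyshev's inequality gives
$$\langle\Gamma_1,\Gamma_2\rangle=\|g\|^2+O_P\big(\|g\|/\sqrt n+\sqrt N/n\big).\tag{20}$$
By Lemma 1(a), therefore,
$$S_1=\|Z\|_2^2+O_P\big(\|Z\|_2/\sqrt n+k/n\big).\tag{21}$$
If $\gamma=0$, the same lemma and the Lipschitz property of $\delta$ give
$$\sqrt{S_2}=\Big(\sum_b\delta_b^2\Big)^{1/2}+O_P(\tau).\tag{22}$$

Let $\gamma\ge1/3$. Then $\log k=o(m)$. By Lemma 1(c) and a union bound over blocks, $\|\hat A_i-A\|_\infty+\|\hat B_i-B\|_\infty$ is $\lesssim h$ with probability tending to one, and its second moment is $\lesssim h^2$. By (6), the quadratic forms of $\hat{\mathcal L}=\mathcal L_{\hat A_5,\hat B_5}$ and $\mathcal L=\mathcal L_{A,B}$ are then comparable, with probability tending to one.

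Write $\xi=\hat A_1-A$ and $\xi'=\hat B_2-B$. These are independent and centred, and
$$[\hat A_1,\hat B_2]-[A,B]=[\xi,B]+[A,\xi']+[\xi,\xi'].$$
Apply Lemma 1(a), conditionally on $\xi$ for the last term. For $\Theta\in\mathbb B$,
$$\operatorname{Var}\big\langle\Theta,[\hat A_1,\hat B_2]\big\rangle\lesssim\frac{\|[B,\Theta]\|_2^2+\|[A,\Theta]\|_2^2+\mathbb E\|[\xi,\Theta]\|_2^2}{n}\lesssim\frac{\langle\Theta,\mathcal L\Theta\rangle}{n}.$$
Conditionally on segment 5, (20) thus applies to $\hat{\mathcal L}^{-1/2}[\hat A_1,\hat B_2]$ and $\hat{\mathcal L}^{-1/2}[\hat A_3,\hat B_4]$, which lie in $\mathbb B$. We obtain
$$S_2=\tilde Q+O_P\Big(\sqrt{\tilde Q/n}+\tau^2\Big),\qquad\text{where }\tilde Q\asymp Q.\tag{23}$$

*Level.* Under $\mathcal P_0$, the matrices $\Sigma^\circ$ and $\Lambda^\circ$ are symmetric, block diagonal and commute. By (9), $\|Z\|_2=O_P(r_n)$. By (9), (10) and $\sum_bx_b^\gamma\lesssim k$,
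$$\sum_b\delta_b^2\preceq k^3m/n^2,\qquad\max_b\delta_b\preceq(km+k^{3/2})/n.$$
By (7), the sum is $o(\tau^2)$. If $\gamma\ge1/3$, the maximum is also $o(h)$, so Lemma 3 gives $Q=o(\tau^2)$. Thus $S_1=O_P(r_n^2)$ and $S_2=O_P(\tau^2)$, and a large $K$ gives the required level.

*Power.* Fix this $K$. In the rest of the proof, constants may also depend on $K$ and $e$. By (9) and (21)–(23), there is an event of probability at least $1-e$ on which acceptance implies
$$\|\Lambda-\Lambda^\circ\|_2+\|Z\|_2\lesssim r_n,$$
together with $\sum_b\delta_b^2\lesssim r_n^2$ if $\gamma=0$, or $Q\lesssim\tau^2$ if $\gamma\ge1/3$. In the latter case, Lemma 3 and the Cauchy–Schwarz inequality give
$$\sum_b\delta_b^2\lesssim\sum_b|J_b|^{1/2}\big(h\sqrt{Q_b}+Q_b\big)\lesssim\sqrt k\,h\tau+\sqrt m\,\tau^2\lesssim\frac{(km)^{3/4}}n\asymp r_n^2.$$

In both cases, using (9) again, there are commuting symmetric $A',B'\in\mathbb B$ with
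$$\|A'-\Sigma^\circ\|_2+\|B'-\Lambda^\circ\|_2\lesssim r_n.$$
Define
$$C'=\sum_bx_b^{-\alpha}O_bA'_{bb}O_b^*+(I-\Pi_p)C,\qquad D'=\sum_bx_b^{-\alpha}O_bB'_{bb}O_b^*.$$
These operators are self-adjoint and commute. They have the form (2), with $E$ and $R+F$ supported on $\Pi_pH$, and
$$V^{\circ*}EV^\circ=A'-\Sigma^\circ,\qquad V^{\circ*}FV^\circ=B'-\Lambda^\circ.$$
The singular values of $V^\circ$ are $\asymp1$, so
$$d(X)\lesssim r_n+\|R-\Pi_pR\Pi_p\|_2\lesssim r_n.$$
For large $K'$, acceptance on this event is therefore impossible when $d(X)\ge K'r_n$. ∎

## 4. The lower bound

We construct priors on the null and on the alternative whose mixtures are close in total variation. It is enough that each prior gives its hypothesis probability tending to one.

### 4.1. Reduction to a Gaussian matrix model

Let $\mathbb V$ be a linear space of pairs $(A,B)$ of $p\times p$ matrices, with $A$ symmetric. Put $\sigma^2=1/(25n)$. In the *matrix model* one observes
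$$Y=(A,B)/\sigma+W,\qquad W\text{ standard Gaussian on }\mathbb V.$$
Let $\mathbb P_{A,B}$ be the law of $n$ consecutive values of the stationary Gaussian AR(1) process in $\mathbb R^p$ with covariance $I+A$ and lag-one covariance $B$.

**Lemma 5.** *Let $p=o(n)$. There is a randomized transformation of $Y$, not depending on $(A,B)$, whose law is within $O(\sqrt{np}\,a^2)+o(1)$ of $\mathbb P_{A,B}$ in total variation whenever $\|A\|_\infty,\|B\|_\infty\le a\le1/10$.*

*Proof.* Let $\mathbf M(A,B)$ be the $np\times np$ block tridiagonal matrix with $A$ on the diagonal, $B$ below it and $B^\top$ above it. Draw a standard Gaussian $\xi\in\mathbb R^{np}$. Viewed as a $p\times n$ matrix, it has operator norm at most $2\sqrt n$ with probability tending to one.

On this event, the map $w\mapsto\sigma\mathbf M(w)\xi$ on $\mathbb V$ has norm at most $2\sigma\sqrt{5n}<1$. Given $\xi$, the vector $\sigma\mathbf M(Y)\xi$ is thus Gaussian, with mean $\mathbf M\xi$, where $\mathbf M=\mathbf M(A,B)$, and with a known covariance bounded by $I$. Add Gaussian noise to bring this covariance to $I$. Then add $\xi$ and divide by $\sqrt2$. Up to the exceptional event, the result has law $N(0,I+\mathbf M+\mathbf M^2/2)$.

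Under $\mathbb P_{A,B}$, the covariance at lag $\ell\ge2$ is $\{B(I+A)^{-1}\}^{\ell-1}B$, of norm at most $(2a)^\ell$. So the two covariance matrices differ by $O(a^2)$ in operator norm, and (3) applies. ∎

### 4.2. Dependence between components

**Proposition 2.** *Fix $s>0$, an operator $C$ satisfying A1, and an eigenbasis of $C$. For the subclass of $\mathcal P$ with this covariance and eigenbasis, both limits in Theorem 1 hold with $r_n$ replaced by $n^{-s/(2s+1)}$.*

*Proof.* Let $k=\lceil n^{1/(2s+1)}\rceil$. The scores $\eta_{t,j}$ are now observable. Let $Z$ be the component of $\Pi_kR\Pi_k$ orthogonal to the symmetric $k\times k$ matrices commuting with $\Pi_kC$. Then $Z=0$ under the null, and always $d(X)\le\|Z\|_2+Mk^{-s}$. The upper bound follows from (20).

For the lower bound, take $R=0$ under the null. Under the alternative, take $R=\sigma\sqrt{\theta/k}\,W'$ on $\Pi_kH$ and zero elsewhere. Here $\theta\in(0,1)$ and $W'$ is standard Gaussian on the antisymmetric matrices. With probability tending to one,
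$$\|R\|_2^2\asymp\theta k/n,\qquad\|R\|_\infty\lesssim n^{-1/2}.$$
So A2 holds for small $\theta$. Since $R+F$ in (2) must be self-adjoint, $d(X)\ge\|R\|_2$.

In the matrix model, the two mixtures are $N(0,I)$ and $N(0,(1+\theta/k)I)$ in dimension $k(k-1)/2$. By (3), their distance is $O(\theta)$. Apply Lemma 5 and let $\theta\to0$. ∎

This proves the lower bound of Theorem 1 for $\gamma\le1/3$.

### 4.3. Failure to commute within clusters

Let $q$ be even. Let $J=U\operatorname{diag}(I_{q/2},-I_{q/2})U^\top$, with $U$ uniform on $SO(q)$. Let $W'$ be an independent standard Gaussian element of the space $\mathbb S$ of symmetric $q\times q$ matrices. For $\epsilon>0$, put
$$a=\sigma\sqrt{\epsilon q},\qquad A=aJ,\qquad B^\pm=\sigma\sqrt{\epsilon/2}\,(W'\pm JW'J).\tag{24}$$
Then $B^+$ commutes with $A$, and $B^-$ anticommutes with it. The next lemma uses a conditional second moment argument, of a kind common in the study of planted models; see, e.g., [Banks et al., 2018].

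**Lemma 6.** *Suppose that $\epsilon$ is below a small absolute constant, that $\beta=\epsilon q\ge1$, and that $\epsilon^2q\le1$. In the matrix model on $\mathbb S\times\mathbb S$, the squared Hellinger distance between the mixtures over $(A,B^+)$ and $(A,B^-)$ is*
$$O\big(\epsilon^4q^2+e^{-\beta^2}\big).$$

*Proof.* Write $Y=(Y_1,Y_2)$, and let $\mathcal J$ be the orthogonal involution $S\mapsto JSJ$ of $\mathbb S$. Given $J$, the two components are independent, with
$$Y_1\sim N(\sqrt\beta J,\ I),\qquad Y_2\sim N\big(0,\ (1+\epsilon)I\pm\epsilon\mathcal J\big).$$
We compare each mixture with the law under which $Y_1$ keeps its marginal and $Y_2$ is an independent $N(0,(1+\epsilon)I)$ variable.

Let $J'$ be an independent copy of $J$, and put
$$z=|\operatorname{tr}(JJ')|+|\operatorname{tr}(JJ'JJ')|.$$
The first trace has mean zero. By rotational invariance, $\mathbb E\mathcal J$ is a scalar on the traceless symmetric matrices. Since $\mathcal J$ fixes $I$ and has trace $q/2$, this scalar lies in $[0,1/q]$. So the second trace has mean in $[0,1]$.

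Both traces are $O(\sqrt q)$-Lipschitz functions of $U$. A $1$-Lipschitz function on $SO(q)$ is sub-Gaussian about its mean with variance factor $O(1/q)$ [Meckes, 2019, Chapter 5]. Hence
$$\mathbb Ee^{c_0z^2}\le2\quad\text{for an absolute constant }c_0>0.\tag{25}$$

Relative to the reference law, the likelihood ratios of $Y_2$ given $J$ and given $J'$ have inner product
$$\mathsf k(J,J')=\det\Big(I-\frac{\epsilon^2}{(1+\epsilon)^2}\mathcal J\mathcal J'\Big)^{-1/2},$$
for either sign. The trace of $\mathcal J\mathcal J'$ is $\{(\operatorname{tr}JJ')^2+\operatorname{tr}(JJ'JJ')\}/2$. Expanding the logarithm gives
$$\log\mathsf k\le\epsilon^2(z^2+z)+\epsilon^4q^2.\tag{26}$$

Let $L_J$ be the likelihood ratio of $Y_1$ given $J$ with respect to $N(0,I)$, and let $\bar L=\mathbb E_JL_J$. Under $N(0,I)$, the product $L_JL_{J'}$ has expectation $e^{\beta\operatorname{tr}JJ'}\le e^{\beta z}$. Under the marginal law of $Y_1$, the event $\mathcal G=\{\bar L\ge e^{-\beta^2}\}$ has probability at least $1-e^{-\beta^2}$.

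The chi-square divergence of the law of $Y_2$ given $Y_1$ from the reference law is
$$\chi^2(Y_1)=\mathbb E_{J,J'}\big[L_JL_{J'}(\mathsf k-1)\big]/\bar L^2.$$
Split this expectation at $z=K\beta$, and integrate against the marginal law of $Y_1$. This gives
$$\mathbb E\big[\chi^2(Y_1)1_{\mathcal G}\big]\le\sup_{z\le K\beta}(\mathsf k-1)_++e^{\beta^2}\,\mathbb E\big[e^{\beta z}\,\mathsf k\,1_{z>K\beta}\big].$$
Take $K$ to be a large absolute constant. By (26), the first term is $O(\epsilon^4q^2)$. For $z>K\beta$ and small $\epsilon$,
$$\beta^2+\beta z+\log\mathsf k\le c_0z^2/2+1.$$
So the second term is $O(e^{-\beta^2})$, by (25).

The squared Hellinger distance between the conditional laws is at most $\min\{2,\chi^2(Y_1)\}$. Average over $Y_1$ and use the triangle inequality. ∎

**Proposition 3.** *Under A1–A3 with $\gamma>1/3$, $\ \lim_{c\to0}\liminf_n\mathcal R_n(cr_n)=1$.*

*Proof.* Let $k$ and $m$ be as in Section 3. For $\theta\in(0,1)$, take
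$$q=2\lfloor m/16\rfloor,\qquad\epsilon=\theta(km)^{-1/4}.$$
In a fixed orthonormal basis, form $\lfloor k/q\rfloor$ consecutive blocks of $q$ coordinates, starting at index $k+1$. For each block $b$, draw an independent pair $(A,B)$ from (24), with sign $+$ under the null and sign $-$ under the alternative. On that block, set
$$C=\lambda_b(I+A),\qquad D=\lambda_bB,\qquad\lambda_b=(k+bq)^{-\alpha}.$$
The blocks are independent. Every other coordinate $j$ is independent white noise of variance $j^{-\alpha}$.

*Membership in $\mathcal P$.* By standard Gaussian bounds, with probability tending to one, all blocks satisfy
$$\|B\|_\infty\le3a,\qquad\|B\|_2^2\ge qa^2/3.\tag{27}$$
By (7), $ka\to0$. So the values $\mu$ in the blocks differ from their coordinate indices by at most $q\le k^\gamma/8$. This gives A1 with $L=3$.

The operator $R$ is supported on the first $3k$ eigenvectors, and
$$\|R\|_2^2\lesssim ka^2\asymp\theta(km)^{3/4}/n\asymp\theta k^{-2s}.$$
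So A2 holds for small $\theta$. With sign $+$, the process belongs to $\mathcal P_0$.

*Closeness of the mixtures.* Here $\beta\asymp\theta k^{(3\gamma-1)/4}$ grows like a power of $n$. Squared Hellinger distance is subadditive over products. By Lemma 6, its value in the matrix model for all blocks together is
$$O\big((k/q)(\epsilon^4q^2+e^{-\beta^2})\big)=O(\theta^4)+o(1).$$
Also $\sqrt{nk}\,a^2\lesssim\sqrt{km^2/n}\to0$. By Lemma 5, the two mixtures of ARH(1) laws are within $O(\theta^2)+o(1)$ in total variation.

*Separation.* We must bound the distance to every diagonal model, including those whose eigenvectors mix different blocks. Consider an alternative satisfying (27). Let $E,F$ be admissible in (2), with $\|E\|_2\le1/2$; otherwise there is nothing to prove.

Fix a block, with projector $P$ and level $\lambda=\lambda_b$. Put
$$u_b=\|EP\|_2+\|FP\|_2+\sqrt q\,a^2,\qquad N=C(C+\lambda)^{-1},\qquad\tilde E=N^{1/2}EN^{1/2}.$$
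The operator $(C'-\lambda)(C'+\lambda)^{-1}D'$ is self-adjoint. Multiplying it on both sides by $(C+\lambda)^{-1/2}$, we see that
$$T=(2N-I+\tilde E)\cdot(I+\tilde E)^{-1}N^{1/2}(R+F)N^{1/2}$$
is self-adjoint.

On the block, $2N-I=A(2+A)^{-1}$ and $N^{1/2}RN^{1/2}=(2+A)^{-1/2}B(2+A)^{-1/2}$. Hence, in Hilbert–Schmidt norm,
$$P(2N-I+\tilde E)=\tfrac12A+O(u_b),\qquad(I+\tilde E)^{-1}N^{1/2}(R+F)N^{1/2}P=\tfrac12B+O(u_b).$$
The product of these two operators is $PTP$, which is self-adjoint. Therefore
$$\|[A,B]\|_1\lesssim\sqrt q\,a\,u_b+u_b^2.$$

On the other hand, $[A,B]=2aJB$. By (27),
$$\|[A,B]\|_1\ge2a\|B\|_2^2/\|B\|_\infty\ge2qa^2/9.$$
Thus $u_b\gtrsim\sqrt q\,a$. Since $a\to0$, it follows that $\|EP\|_2^2+\|FP\|_2^2\gtrsim qa^2$. Summing over the blocks,
$$d(X)^2\gtrsim ka^2\asymp\theta r_n^2.$$
Let $\theta\to0$. ∎

Propositions 1–3 prove Theorem 1. Comparing it with Proposition 2 gives the cost of not knowing the covariance.

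**Corollary 1.** *Under A1–A3, the minimax separation rate has the same order as with known $C$ if and only if $\gamma\le1/3$. For $\gamma>1/3$ it is $n^{-4s/(8s+3+3\gamma)}$, which is slower by a power of $n$.*

*Remark 2.* In Proposition 3, the eigenvalues of $C$ are deterministic and identical under both priors, and $D$ is self-adjoint. The slower rate therefore comes from the unknown eigenvectors alone. It persists when the process is known to be time reversible.

## 5. Examples

*The Dirichlet Laplacian on an interval.* In [Álvarez-Liébana et al., 2017, Section 5.1], $C$ and $\rho$ are multiples of negative powers of this operator. Then $\mu_j$ is proportional to $j$, so $\gamma=0$. In their notation, $\rho_j\asymp j^{-2(1-\gamma_2)}$ with $\gamma_2\in(0,1/2)$, so $s=3/2-2\gamma_2>1/2$. Each process in that family thus belongs to a class covered by Theorem 1. The rate is $n^{-s/(2s+1)}$, whether or not the eigenvectors are known.

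*Weyl spectra in higher dimension.* Let $C$ be a trace-class negative power of $I-\Delta$ on a closed Riemannian manifold of dimension $N$. The remainder estimate of [Hörmander, 1968] gives $\mu_j=cj+O(j^{1-1/N})$, so A1 holds with $\gamma=1-1/N$. This exceeds $1/3$ for every $N\ge2$. For $N=2$ and $s>13/16$, the rate over the corresponding class is $n^{-8s/(16s+9)}$. That class allows arbitrary eigenvectors; no lower bound is claimed for the smaller family of powers of Laplacians.

*Wavelet spectra.* Suppose that the variances in a wavelet basis of $L^2(0,1)$ are of order $2^{-\alpha l}$ at level $l$. Then A1 holds with $\gamma=1$, where it reduces to $C_j\asymp j^{-\alpha}$. For $s>3/4$ and an unknown basis, the rate over this class is $n^{-2s/(4s+3)}$.

## 6. Final comments

The test does not require individual eigenvectors to be estimable. It uses the spectral subspaces between sparse points of the empirical spectrum, and a commutator within each subspace. For $\gamma>0$ it needs only one principal component analysis, a grid search for the cuts, and one linear system per block.

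The results have three limitations. The process is Gaussian. The test depends on the parameters of the class, and its thresholds are given only up to constants, so adaptation and finite-sample calibration are not addressed. Finally, Assumption A3 makes the second-order errors in Lemma 4 negligible, and we do not determine the rate for smaller $s$. In particular, for $\gamma=0$ and $s<1/2$, the relevant eigenvalue spacings fall below the sampling error, and the block construction used here no longer applies.
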